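# INDEXABILITY OF RESTLESS BANDITS BY A CHANGE OF RESTART STATE

Claude

*Autonomous unpublished manuscript*

## Abstract

In 2006 Glazebrook, Ruiz-Hernandez and Kirkbride proved that a general machine maintenance bandit is indexable, and that its Whittle index is a specified increasing function of a Gittins index. Their argument draws on Gittins index theory. We give a short proof of the whole theorem which needs only the basic theorem of discounted dynamic programming. The key observation is that any state can serve as the pristine state, with no change to the value function, provided that the charge for maintenance is adjusted. One renewal equation then determines the optimal action in every state. The same lemma yields their indexability theorems for switching costs and for reward depletion.

*Keywords:* Gittins index; indexability; machine maintenance; restart problem; restless bandit; switching cost; Whittle index

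2020 Mathematics Subject Classification: Primary 90C40; Secondary 90B25; 90C39

## 1. Introduction

Gittins (1979) showed that effort can be allocated optimally among competing projects by ranking them with an index, so long as a project changes state only when it is worked on. Whittle (1988) proposed an index for *restless* projects, which may also move when left alone. His index is the charge for activity at which resting a project becomes optimal. It makes sense only if the project is *indexable*, that is, if resting stays optimal at all higher charges. This property can fail. Niño-Mora (2023) surveys the methods available for verifying it.

Glazebrook, Ruiz-Hernandez and Kirkbride (2006), hereafter GRK, established indexability for three broad families. Their main result, Theorem 2, concerns a machine which evolves by an arbitrary Markov law and which maintenance restores to a pristine state. The theorem asserts indexability, identifies the Whittle index through a Gittins index, and shows that the two indices rank the states alike. Its proof has three ingredients. The first is a renewal formula at the pristine state. The second is a separate analysis of a general state, in which immediate maintenance is compared with policies that wait until a stopping time. The third, imported from Gittins index theory, is that certain infima over stopping times are attained.

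The closest later work known to us is that of Akbarzadeh and Mahajan (2022), who prove indexability whenever the active transition law does not depend on the state. They describe the passive set by stopping times, bound increments of the value function by discounted numbers of activations, derive a more general sufficient condition, and check it for restarts. This recovers the indexability assertion of GRK's theorem, though not the relation to the Gittins index.

Here we show that the first of GRK's three ingredients is enough. In the pristine state the decision is trivial, because both actions produce the same transition. Moreover, the optimality equations involve the pristine state and the charge only through a single number. We may therefore declare any state to be pristine, adjusting the charge so that this number stays fixed. The separate analysis of a general state disappears, and no attainment theorem or count of activations is needed.

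The idea is a development of one due to Katehakis and Veinott (1987). Building on the retirement problem of Whittle (1980), they identified the Gittins index of a state $x$ as the value of a problem which allows restarts in $x$. Their formula is the case of our Lemma 1 in which restarts are free. The renewal calculation in that lemma, which we give in full, is the one behind Theorem 1 of GRK. Our contribution is to trade the restart state against the charge and to read off indexability from this. The three theorems below are GRK's.

Section 2 fixes the terminology, and Section 3 contains the entire proof of the main theorem. Sections 4 and 5 deduce GRK's other two indexability theorems from the same lemma.

## 2. Discounted bandits and indexability

A *bandit* is a Markov decision process with a countable state space, actions $a$ (active) and $b$ (passive), bounded expected one-step costs or rewards, and discount factor $\beta\in(0,1)$. Let $W\in\mathbb R$. For a bandit with costs, the *charge-$W$ problem* adds $W$ to the cost of each use of $a$. For a bandit with rewards, the *subsidy-$W$ problem* adds $W$ to the reward from each use of $b$.

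We quote just one result; see Puterman (1994, Section 6.2).

**(DP)** *In a discounted Markov decision problem with countably many states, finitely many actions and bounded costs or rewards, the value function is the unique bounded solution of the optimality equations. Some deterministic stationary policy attains it from every initial state.*

An action is *optimal* in a state if it attains the extremum in the optimality equation for that state. Let $\Pi(W)$ be the set of states in which $b$ is optimal when the charge or subsidy is $W$.

**Definition 1.** A bandit is *indexable* if $\Pi(W)\subseteq\Pi(W')$ whenever $W\le W'$. Its *Whittle index* is then $W(x)=\inf\{W: x\in\Pi(W)\}$.

Throughout, $P$ is a transition matrix on a countable set $\Omega$, and $Pf(x)=\sum_y P(x,y)f(y)$. We write $\mathrm E_x$ for expectation when $X(t)$ is the chain with law $P$ started at $x$. As in GRK, infima and suprema over $\tau$ range over the stationary positive stopping times
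$$\tau_B=\min\{t\ge 1: X(t)\in B\},\qquad B\subseteq\Omega .$$
These may be infinite, in which case any term with the factor $\beta^\tau$ is zero.

## 3. Model 1: machine maintenance

The bandit $(\Omega,P,C,D,\beta)$ is given by the following data.

I. The functions $C,D:\Omega\to\mathbb R$ are bounded, and one state $0'\in\Omega$ is called *pristine*.

II. Action $b$ in state $x$ has expected cost $C(x)$, and the next state has law $P(x,\cdot)$.

III. Action $a$ in state $x$ has expected cost $D(x)+C(0')$, and the next state has law $P(0',\cdot)$.

The optimality equations of the charge-$W$ problem are therefore
$$V=\min\{Q,\;D+W+Q(0')\},\qquad\text{where } Q=C+\beta PV. \tag{1}$$
The first entry of the minimum corresponds to $b$ and the second to $a$. Put
$$K(x,\tau)=\mathrm E_x\Big[\sum_{t=0}^{\tau-1}\beta^tC(X(t))+\beta^\tau D(X(\tau))\Big].$$

**Definition 2.** For $x\in\Omega$ and $w\in\mathbb R$, let
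$$\Delta(x,w)=\inf_\tau\frac{w+K(x,\tau)}{1-\mathrm E_x[\beta^\tau]}. \tag{2}$$
The *Gittins index for passivity* is $G(x)=\Delta(x,-D(x))$.

The quantities $\Delta(0',W)$ and $G(x)$ are exactly those in equations (11) and (12) of GRK. Since $K$ is bounded and every denominator in (2) lies in $[1-\beta,1]$, the infimum is finite and
$$h\le\Delta(x,w+h)-\Delta(x,w)\le \frac{h}{1-\beta},\qquad h\ge0.$$
Thus $\Delta(x,\cdot)$ is a strictly increasing bijection of $\mathbb R$.

**Lemma 1.** (Change of restart state.) *Let $m\in\mathbb R$, and let $V$ be a bounded function such that $V=\min\{Q,D+m\}$, where $Q=C+\beta PV$. Then*
$$\Delta(x,\,m-Q(x))=m\qquad\text{for every }x\in\Omega. \tag{3}$$

*Proof.* Fix $x$ and put $w=m-Q(x)$. Then $V=\min\{Q,\,D+w+Q(x)\}$, which is (1) with pristine state $x$ and charge $w$. In that problem, let $V_B$ be the cost function of the policy which is active exactly on $B$, and put
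$$m_B=w+C(x)+\beta PV_B(x).$$
By (DP), $V\le V_B$ for all $B$, with equality for some $B$. Hence $m=w+Q(x)=\min_B m_B$.

Now $m_B-w$ is the cost of taking one passive step from $x$ and then following the policy. The first active step occurs at time $\tau_B$, and $V_B=D+m_B$ on $B$. Splitting the cost at that time gives
$$m_B=w+K(x,\tau_B)+\mathrm E_x[\beta^{\tau_B}]\,m_B .$$
So $m_B$ is the ratio in (2) for $\tau=\tau_B$, and minimising over $B$ gives $m=\Delta(x,w)$. ∎

**Theorem 1.** (Indexability and indices; GRK, Theorem 2.)

(a) *The bandit $(\Omega,P,C,D,\beta)$ is indexable.*

(b) *For each $x$, the equation $\Delta(0',W)=G(x)$ has exactly one root $W$, and this root is the Whittle index $W(x)$.*

(c) *For all $x,y\in\Omega$, we have $W(x)\le W(y)$ if and only if $G(x)\le G(y)$.*

*Proof.* Fix $W$. By (1), Lemma 1 applies to the value function with $m=W+Q(0')$. At the state $0'$, identity (3) reads $\Delta(0',W)=m$. For any state $x$, we use in turn (1), the strict monotonicity of $\Delta(x,\cdot)$, and (3):
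$$
\begin{aligned}
x\in\Pi(W)&\iff -D(x)\le m-Q(x)\\
&\iff \Delta(x,-D(x))\le\Delta(x,m-Q(x))\\
&\iff G(x)\le m=\Delta(0',W).
\end{aligned}\tag{4}
$$
Let $\varphi$ be the inverse of the strictly increasing bijection $\Delta(0',\cdot)$. Then (4) says that $x\in\Pi(W)$ if and only if $W\ge\varphi(G(x))$. This proves (a) and shows that $W(x)=\varphi(G(x))$, which gives (b) and (c). ∎

**Remark 1.** The equivalences in (4) remain true with equalities in place of the inequalities, the first condition then being that both actions are optimal. So $W(x)$ is the only charge at which there is a tie in state $x$. At that charge $m-Q(x)=-D(x)$, and the proof of Lemma 1 shows that the infimum defining $G(x)$ is attained. This fact, an input to the original proof, is here a by-product.

**Remark 2.** Suppose instead that action $a$ costs $D(x)$ in total and draws the next state from a fixed law $\mu$. Lemma 1 then applies with $m=W+\beta\sum_y\mu(y)V(y)$, and as in (4) we obtain $\Pi(W)=\{x:G(x)\le m\}$. A higher charge cannot lower $V$, so $m$ increases with $W$. This gives the indexability of the controlled restart bandits of Akbarzadeh and Mahajan (2022).

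## 4. Model 2: switching costs

The other two models earn rewards, so we first reverse the signs in Lemma 1. For a bounded function $R:\Omega\to\mathbb R$ and $s\in\mathbb R$, let
$$\Gamma(x,s)=\sup_\tau\frac{\mathrm E_x\big[\sum_{t=0}^{\tau-1}\beta^tR(X(t))\big]-s}{1-\mathrm E_x[\beta^\tau]}.$$

**Corollary 1.** *Let $M\in\mathbb R$, and let $V$ be a bounded function such that $V=\max\{Q,M\}$, where $Q=R+\beta PV$. Then, for all $x$ and $s$,*
$$Q(x)-s\le M\iff\Gamma(x,s)\le M,$$
*and equality holds on one side if and only if it holds on the other.*

*Proof.* Take $C=-R$ and $D=0$, so that $\Gamma=-\Delta$. Lemma 1, applied to $-V$ with $m=-M$, gives $\Gamma(x,Q(x)-M)=M$. Both claims follow because $\Gamma(x,\cdot)$ is strictly decreasing. ∎

We shall also use the following fact about real numbers, where $q^+=\max\{q,0\}$:
$$u=\beta\max\{q,u\}\quad\Longrightarrow\quad u=\beta q^+. \tag{5}$$
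Indeed, if $u\ge q$ then $u=0\ge q$, while if $u<q$ then $u=\beta q$ and $q>0$.

The bandit $(\Omega,P,R,S,\beta)$ has a bounded switching cost $S:\Omega\to(0,\infty)$ and the following structure.

I′. The states are the pairs $(a,x)$ and $(b,x)$, $x\in\Omega$. The first coordinate records the previous action.

II′. Action $a$ earns $R(x)$ in state $(a,x)$ and $R(x)-S(x)$ in state $(b,x)$. From either, it leads to $(a,y)$ with probability $P(x,y)$.

III′. Action $b$ earns nothing, and leads from either state to $(b,x)$.

Put $G(a,x)=\Gamma(x,0)$ and $G(b,x)=\Gamma(x,S(x))$. For constant switching costs, these indices go back to Asawa and Teneketzis (1996).

**Theorem 2.** (Indexability and indices; GRK, Theorem 6.) *The bandit $(\Omega,P,R,S,\beta)$ is indexable, with*
$$W(a,x)=(1-\beta)G(a,x),\qquad W(b,x)=(1-\beta)G(b,x).$$

*Proof.* Fix $W$ and put $M=W/(1-\beta)$. Let $V_a(x)$ and $V_b(x)$ be the values of $(a,x)$ and $(b,x)$ in the subsidy-$W$ problem. With $Q=R+\beta PV_a$ and $U=W+\beta V_b$, the optimality equations are
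$$V_a=\max\{Q,U\},\qquad V_b=\max\{Q-S,U\}. \tag{6}$$
Hence $U-M=\beta\max\{Q-S-M,\,U-M\}$, and (5) gives $U=M+\beta(Q-S-M)^+$. At each $x$, therefore, either $U=M$ or $M<U<Q-S<Q$. In both cases, replacing $U$ by $M$ in (6) alters neither the maxima nor the entries which attain them.

In particular $V_a=\max\{Q,M\}$. Corollary 1, with $s=0$ and with $s=S(x)$, now shows that $b$ is optimal in $(a,x)$ exactly when $G(a,x)\le M$, and in $(b,x)$ exactly when $G(b,x)\le M$. As $M=W/(1-\beta)$, the theorem follows. ∎

## 5. Model 3: depletion and replenishment

In the bandit $(\Omega,P,R,D,\beta)$ it is the passive action that resets the state. Here $D$ is a constant.

I″. The state space is $\Omega\cup\{*\}$, and $0'\in\Omega$ is a distinguished state.

II″. Action $a$ in $x\in\Omega$ earns $R(x)$, and the next state has law $P(x,\cdot)$. In state $*$ it earns $R(0')-D$, and the next state has law $P(0',\cdot)$.

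III″. Action $b$ earns nothing and always leads to $*$.

Let $V$ be the value function of the subsidy-$W$ problem. Put $Q=R+\beta PV$ on $\Omega$, and write $\Theta=\Theta(W)=Q(0')$ and $\Psi=\Psi(W)=W+\beta V(*)$. The optimality equations are
$$V=\max\{Q,\Psi\}\ \text{ on }\Omega,\qquad V(*)=\max\{\Theta-D,\Psi\}. \tag{7}$$
The Gittins index of $x\in\Omega$ is now $G(x)=\Gamma(x,0)$.

**Theorem 3.** (Indexability and indices; GRK, Theorem 7.) *The bandit $(\Omega,P,R,D,\beta)$ is indexable. For $x\in\Omega$, the equation $W-\beta D+\beta\Theta(W)=G(x)$ has a unique root $\tilde W(x)$, and*
$$W(x)=\min\{(1-\beta)G(x),\,\tilde W(x)\}.$$
*The index $W(*)$ is the unique root of $W/(1-\beta)=\Theta(W)-D$.*

*Proof.* Put $M=W/(1-\beta)$ and $q=\Theta-D-M$. By (7), $\Psi-M=\beta\max\{q,\Psi-M\}$, so (5) gives
$$\Psi=M+\beta q^+=\max\Big\{\frac{W}{1-\beta},\;W-\beta D+\beta\Theta(W)\Big\}. \tag{8}$$
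Raising the subsidy by $h\ge0$ raises the return of every policy by an amount between $0$ and $h/(1-\beta)$. Thus $\Theta$ is continuous and nondecreasing. Both entries of the maximum in (8) are therefore strictly increasing bijections of $\mathbb R$, and so is $\Psi$.

By (7) and Corollary 1, applied with the constant $\Psi$,
$$x\in\Pi(W)\iff G(x)\le\Psi(W),\qquad *\in\Pi(W)\iff\Gamma(0',D)\le\Psi(W).$$
This proves indexability. It also gives the formula for $W(x)$, since the maximum in (8) reaches $G(x)$ as soon as either entry does.

Finally, $W(*)$ is the unique root of $\Psi=\Gamma(0',D)$. By the equality case of Corollary 1, this equation is equivalent to $\Psi=\Theta-D$. By (8), the latter says that $\beta q^+=q$, which holds exactly when $q=0$, that is, when $W/(1-\beta)=\Theta(W)-D$. ∎
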